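# The Price of a Small Summary: A Sharp Approximation Threshold for Group-Level Location Promotion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group-level location promotion advertises a venue to $K$ out of $m$ geo-communities in a social network of $n$ users. It is fast because the network is compressed once and every new venue is served from the compressed form. The GLP framework keeps $O(m^2)$ numbers and states a ratio close to $1-1/e$, by an analysis that assumes weak ties between groups.

We ask what any small summary can guarantee on arbitrary networks. We assume disjoint groups, GLP's mobility model with bounded parameters, and the full independent cascade, and we do not restrict running time. For each fixed $\epsilon>0$ we prove three results. i) For large $n$ and $m\le n^{1/200}$, a deterministic scheme with ratio $(1+\epsilon)K/\lfloor (m+K-1)/2\rfloor$ needs a summary of more than $n^{1/6}$ bits. ii) A summary of $\mathrm{poly}(m,\log n)$ bits achieves ratio $(1-\epsilon)K/\lfloor (m+K)/2\rfloor$. The threshold is therefore exactly $2K/(m+K-1)$ when $m+K$ is odd. iii) For randomized schemes the threshold is $(3+o(1))K/m$ as $K/m\to0$, about three times the guarantee of choosing groups at random.

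## 1 INTRODUCTION

A platform that promotes venues runs many campaigns on one social network. The friendships stay the same from one campaign to the next. The promoted location changes, and with it the probability that a convinced user actually visits. Wu et al. [1] exploit this in GLP. They collect users with similar mobility into $m$ groups, with $m=O(\log n)$ in their analysis, and replace the social graph by a graph on the groups. A new location only requires updating the moving probabilities and the group-level edge weights.

GLP counts a single hop between groups. The proof of its ratio [1, Theorem 5.5] takes the inter-group weights to be so small that later hops are negligible. One might hope to drop this assumption by keeping a richer summary, such as multi-hop weights, finer subgroups, sampled cascades, or seed sets for anchor locations. We bound all such improvements at once by counting only the bits stored. Three effects decide the answer.

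**(1) Long cascades are sensitive to the location.** A network can distinguish venues that are only $n^{-\Omega(1)}$ apart, and favor a different seed group at each.

**(2) Group seeding can bypass a long cascade.** A seeded group receives seeds throughout its membership. If a cascade passes through many members of a group, seeding that group starts it close to its end.

**(3) Hiding information takes two opposed groups.** Influence is monotone in the moving probabilities. We show that a cascade resists compression only if it involves one group whose moving probability rises and another whose moving probability falls. Seeding either of the two sides then reaches it.

**A Motivating Example:** Take $m=100$ and $K=1$. Two campuses are near a street, and 49 pairs of neighborhoods face each other across it. Seeding a neighborhood wins $W$ customers. At each address on the street, one campus wins $W$ customers, while the other also ignites all 49 pairs and wins $50W$. The friendships can encode the better campus independently at polynomially many addresses. A deterministic scheme with a small summary must miss it somewhere, and there its ratio is about $1/50$.

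The main difficulty is to show that nothing worse can happen. Our summary stores short certificates at selected locations, each of which remains valid elsewhere by monotonicity. A tournament argument selects few certificates. The geometry of the mobility model then yields the two sides in (3).

Our contributions are as follows. Throughout, groups are disjoint, $\epsilon$ and the bounds on the mobility parameters are fixed, and running time is unrestricted. The lower bounds assume that $n$ is large and $m\le n^{1/200}$.

1. Deterministic ratio $(1+\epsilon)K/\lfloor (m+K-1)/2\rfloor$ requires more than $n^{1/6}$ bits (Theorem 5.3). This holds with GLP's own common-friend weights, one latent state per group, groups of comparable size, and vanishing closeness.
2. Deterministic ratio $(1-\epsilon)K/\lfloor (m+K)/2\rfloor$ is achieved with $\mathrm{poly}(m,\log n)$ bits, for all networks and all locations in the city (Theorem 4.4).
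3. For $K/m\to0$, the corresponding threshold of randomized schemes is $(3+o(1))K/m$ (Theorems 4.5 and 5.4).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 builds the summary and Section 5 proves the lower bounds. Section 6 evaluates the thresholds at GLP's parameters, and Section 7 concludes.

## 2 RELATED WORK

**(1) Group-level influence maximization.** Kempe et al. [2] introduced the algorithmic study of seed selection under independent cascade. Eftekhar et al. [3] select groups on a coarse-grained graph. Zhu et al. [4] make propagation probabilities depend on the promoted location. GLP [1], the closest work to ours, combines the last two ideas, and we use its model. These works do not bound the quality obtainable from a compressed network of a given size.

**(2) Preprocessing for changing queries.** Reverse reachable sets [5] summarize influence for one fixed choice of probabilities. Wang et al. [6] use anchor locations when the query changes the users' values but not the edge probabilities. Chen et al. [7] precompute seed sets for topic queries, with a ratio that depends on a sub-additivity assumption. Kalimeris et al. [8] discretize a low-dimensional parameter of the edge probabilities, at a resolution polynomial in the network size.

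**(3) Tools.** Our lower bound uses the amplification method of Moore and Shannon [9] and Valiant [10]. Our upper bound uses reverse sampling [5], the logarithmic dominating sets of tournaments [11], and $\epsilon$-nets [12]. The idea of covering many points by coordinatewise comparison with a few comes from Bárány and Lehel [13]; Alon et al. [14] connect it to tournaments.

To our knowledge, neither side of the threshold proved here was known.

## 3 PROBLEM FORMULATION

The $n$ users are partitioned into a set $\mathcal G$ of $m$ groups, and $g(v)$ is the group of user $v$. Each directed edge $(u,v)$ has a weight $w_{uv}\in[0,1]$. The city is $[-D,D]^2$ with $D\ge2$, and $1\le K<m$.

As in [1], group $g$ has $H$ latent states. They have probabilities $\pi_{g,h}$, transition probabilities $a_{g,h,h'}$, and core locations $l_{g,h}$ in the city. Let $\kappa\ge1$, $p\in(0,1]$, $\tau\ge1$ and $0<\tau_g\le\tau$. For a promoted location $L$, put

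$$f_{g,h}(L)=(\|L-l_{g,h}\|_2+\kappa)^{-\tau_g},\qquad P_{g,h}(L)=\max\Big\{f_{g,h}(L),\ \max_{h'\ne h}a_{g,h,h'}f_{g,h'}(L)\Big\}.$$

The moving probability and the initial influenced fraction of $g$ are

$$P_g(L)=\sum_h\pi_{g,h}P_{g,h}(L),\qquad q_g(L)=p\max_h\pi_{g,h}P_{g,h}(L).$$

Both $\ln P_g$ and $\ln q_g$ are $\tau$-Lipschitz in $L$. Let $q$ be the minimum of $q_g(L)$ over all groups and all $L$ in the city. Then $q\ge pH^{-1}(3D+\kappa)^{-\tau}$.

**Definition 3.1.** (Influence.) For $S\subseteq\mathcal G$, each member of each group $g\in S$ becomes a seed independently with probability $q_g(L)$. Each edge $(u,v)$ is independently *live* with probability $w_{uv}P_{g(v)}(L)$. The influence $\sigma_L(S)$ is the expected number of users reachable from the seeds along live edges. We write $\mathrm{OPT}_L=\max_{|S|=K}\sigma_L(S)$.

This is the independent cascade of [1, Definition 3.1], run to completion. Seeding the largest group shows that $\mathrm{OPT}_L\ge qn/m$.

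**Definition 3.2.** (Scheme.) A *$\beta$-bit scheme* has two stages. The offline stage reads the instance and $K$, and writes a $\beta$-bit summary. The online stage receives the summary, $K$, the memberships, the mobility models and a location $L$, but no edges. It returns a set $S$ of $K$ groups. The scheme has *ratio* $\alpha$ if $\sigma_L(S)\ge\alpha\,\mathrm{OPT}_L$ for every instance and every $L$ in the city. In a *randomized* scheme the stages share free random bits, and the inequality is required in expectation for each instance and each $L$.

With its aggregated weights stored to polylogarithmic precision, GLP is a deterministic scheme with $m^2\,\mathrm{polylog}\,n$ bits.

## 4 GROUP-LEVEL SUMMARIES

We first describe a cascade by lists of groups (Section 4.1). We then choose the lists to store (Section 4.2) and select seed groups from them (Section 4.3). Fix $\epsilon\in(0,1)$ and set

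$$\gamma=\frac{\epsilon}{6},\qquad \eta=\frac{\epsilon q}{12m^2},\qquad \delta=\frac{\eta q}{2m^2}.$$

### 4.1 Sampling Chains of Groups

Let $\mathcal L$ be a grid in the city that has a point within distance $\eta/(\tau n^2)$ of every location, with $\log|\mathcal L|=O(\log(nD\tau/\eta))$. Rounding a location to $\mathcal L$ changes each of at most $n^2$ probabilities by at most $\eta/n^2$. Hence it changes every influence by at most $\eta n$.

Partition $\mathcal L$ into $O((D\tau/\delta)^2)$ *cells* of diameter at most $\delta/\tau$. Cells are summarized separately, so we fix one, and $L,L'$ denote its points unless stated otherwise. Let $P_g^-$ and $q_g^-$ be the minima of $P_g$ and $q_g$ on the cell. Then $P_g^-\ge(1-\delta)P_g(L)$ and $q_g^-\ge(1-\delta)q_g(L)$.

A *sample* $\omega$ consists of a uniformly random root user and independent uniform labels $U_{uv},U_v\in[0,1]$ on the edges and users. In the *true configuration* at $L$, edge $(u,v)$ is live if $U_{uv}\le w_{uv}P_{g(v)}(L)$, and user $v$ is *marked* if $U_v\le q_{g(v)}(L)$. Let $A(\omega,L)$ be the set of groups that have a marked member with a live path to the root. Then

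$$\sigma_L(S)=n\Pr[A(\omega,L)\cap S\ne\emptyset].$$

For $Y\subseteq\mathcal G$, define $A_Y(\omega,L)$ in the same way with lowered thresholds: use $q_g^-$ for every $g$, and $P_g^-$ for every $g\notin Y$. This set grows with $Y$ and is contained in $A(\omega,L)$. Put

$$C(L',L)=\{g:P_g(L')\le P_g(L)\}.$$

Reachability is monotone, so

$$Y\subseteq C(L',L)\quad\Longrightarrow\quad A_Y(\omega,L')\subseteq A_Y(\omega,L).\tag{1}$$

A *chain* at $(\omega,L)$ is a list of distinct groups $z_1,\dots,z_k$ with $z_j\in A_{\{z_1,\dots,z_{j-1}\}}(\omega,L)$ for every $j$. Let $A^\circ(\omega,L)\subseteq A(\omega,L)$ be the union of all chains.

**Lemma 4.1.** *For each $L$ in the cell, $\Pr[A^\circ(\omega,L)\ne A(\omega,L)]\le\eta$.*

*Proof.* Condition on the root and the truly live edges. List the users that reach the root in the order of a backward breadth-first search, and reveal their true marks in that order. Call a listed user *fresh* if no earlier member of its group is marked. Each group has at most $1/q$ fresh users in expectation. So the number $\Phi$ of fresh users satisfies $\mathbb E\Phi\le m/q$.

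Let $u_1,\dots,u_k$ be the fresh marked users in order, and let $z_j=g(u_j)$. Then $A(\omega,L)=\{z_1,\dots,z_k\}$. On the search-tree path from $u_j$ to the root, the head of every edge precedes $u_j$. If the group of such a head is outside $\{z_1,\dots,z_{j-1}\}$, the head is fresh.

Thus $z_1,\dots,z_k$ is a chain provided that at most $m$ specified marks and $m\Phi$ specified edges survive the lowering of their thresholds. Given the true configuration, each fails to survive with probability at most $\delta$. The total failure probability is at most $\delta(m+m^2/q)\le\eta$. ∎

Take $T=\lceil\eta^{-2}(m+\ln|\mathcal L|)\rceil$ independent samples. Let $F_L^\circ(S)$ be the fraction of them for which $A^\circ(\omega,L)$ meets $S$. By Hoeffding's inequality, a union bound and Lemma 4.1, the samples can be fixed so that

$$|F_L^\circ(S)-\sigma_L(S)/n|\le2\eta\quad\text{for all }S\subseteq\mathcal G\text{ and all }L\text{ in the cell}.\tag{2}$$

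From now on $\omega$ ranges over these $T$ samples.

### 4.2 Choosing Certificates

A *certificate* consists of the index of a sample $\omega$, a point $L'$, and a chain $z_1,\dots,z_k$ at $(\omega,L')$. The labels of $\omega$ are not stored. At a point $L$, the certificate *certifies* $z_j$ if $z_1,\dots,z_{j-1}\in C(L',L)$. Given a family of certificates, let $Z(\omega,L)$ be the set of groups certified for $\omega$ at $L$. The online stage can compute this set.

By (1), each certified prefix is a chain at $(\omega,L)$. Concatenating these prefixes and deleting repetitions lists $Z(\omega,L)$ as a chain. In particular $Z(\omega,L)\subseteq A^\circ(\omega,L)$.

Call $\omega$ *open* at $L$ if this inclusion is strict. In that case the chain listing $Z(\omega,L)$ can be extended by one group: take a chain not contained in $Z(\omega,L)$, and append its first entry outside that set.

A *cut* is a set $C(L',L)$, where $L',L$ are any two points of the plane. A cut *splits* a set $Z\subseteq\mathcal G$ if $Z$ meets both the cut and its complement.

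**Lemma 4.2.** *For every $\ell\ge1$ there is a family of at most $\ell(Tm)^\ell(1+\log_2|\mathcal L|)$ certificates with the following property. If samples $\omega_1,\dots,\omega_\ell$, not necessarily distinct, are all open at a point $L$ of the cell, then one cut splits all the sets $Z(\omega_i,L)$.*

*Proof.* Start with no certificates and treat the $T^\ell$ tuples in turn. For the current tuple, call $L$ *bad* if the property fails at $L$. Adding certificates only enlarges the sets $Z(\omega,L)$, so a point that is not bad never becomes bad.

The *profile* of a bad point $L$ is $(|Z(\omega_i,L)|)_{i\le\ell}\in\{0,\dots,m-1\}^\ell$. We eliminate the profiles in lexicographic order. Let $X$ be the set of bad points with the current profile $(k_1,\dots,k_\ell)$. For $L\in X$ and each $i$, choose a chain $c_i(L)$ at $(\omega_i,L)$ that lists $Z(\omega_i,L)$ and then one more group.

Say that $L'$ *improves* $L$ if adding the certificates $c_1(L'),\dots,c_\ell(L')$ would enlarge some $Z(\omega_i,L)$. Every point of $X$ improves itself. We claim that of any two points $L,L'\in X$, one improves the other. Since $L$ is bad, the cut $C=C(L',L)$ fails to split $Z=Z(\omega_i,L)$ for some $i$. There are two cases.

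(1) $Z\subseteq C$. If $c_i(L')$ lies inside $C$, all its $k_i+1$ entries are certified at $L$. Otherwise its first entry outside $C$ is certified at $L$, and that entry is not in $Z$. Either way, $L'$ improves $L$.

(2) $Z\cap C=\emptyset$. Then $Z\subseteq C(L,L')$, so all $k_i+1$ entries of $c_i(L)$ are certified at $L'$. Since $|Z(\omega_i,L')|=k_i$, the point $L$ improves $L'$.

By the claim, every nonempty subset of $X$ contains a point that improves at least half of the subset. Choosing such points repeatedly gives at most $1+\log_2|\mathcal L|$ points that together improve all of $X$. Add their certificates.

Profiles only increase, so no bad point now has the current profile or an earlier one. After $m^\ell$ profiles, the tuple has no bad point. ∎

The next lemma passes from $\ell$ sets to almost all sets.

**Lemma 4.3.** *Let $k_0=\lceil2/\gamma^2\rceil$. There is an integer $\ell=\ell(H,\epsilon)\ge 1$ with the following property. Consider a finite list of subsets of $\mathcal G$, each of size at most $k_0$. If every $\ell$ of them, repetitions allowed, are split by a common cut, then some cut splits all but a $\gamma$ fraction of the list.*

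*Proof.* The condition $P_g(L')\le P_g(L)$ is a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$ in the parameters of $g$ and the coordinates of $L,L'$. The formula depends only on $H$. This structure is o-minimal [15], and a family defined by one formula in an o-minimal structure has finite VC dimension [16]. So the cuts have VC dimension at most some $d=d(H)$.

Form a range space whose points are the subsets of $\mathcal G$ of size at most $k_0$. Each cut defines the range of subsets that it does not split. Any $s$ points involve at most $sk_0$ groups. If they are shattered, the Sauer–Shelah lemma gives $2^s\le(sk_0+1)^d$. Hence this range space has VC dimension bounded in terms of $H$ and $\epsilon$.

By the $\epsilon$-net theorem [12], the list has a sublist of size at most $\ell$ that meets every range containing more than a $\gamma$ fraction of the list. Here $\ell$ depends only on the VC dimension and $\gamma$. Take a cut that splits every set in the sublist. Its range misses the sublist, and so contains at most a $\gamma$ fraction of the list. ∎

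### 4.3 Algorithm of Seed Group Selection

**Algorithm 1: Selection from certificates**

*Offline.* For each cell, store the family of Lemma 4.2, with $\ell$ from Lemma 4.3.

*Online.*
1. Round the promoted location to a point $L\in\mathcal L$.
2. Compute the $T$ sets $Z(\omega,L)$ from the certificates of its cell.
3. Let $F_L(S)$ be the fraction of these sets that meet $S$.
4. Return a set of $K$ groups that maximizes $F_L$.

Step 4 may examine $\binom mK$ sets, which is polynomial in $n$ when $m=O(\log n)$.

**Theorem 4.4.** *Algorithm 1 is a deterministic scheme with ratio*

$$(1-\epsilon)\,\frac{K}{\lfloor (m+K)/2\rfloor}.$$

*Its summary has at most $(mD\tau q^{-1}\log_2n)^{c}$ bits, where $c$ depends only on $H$ and $\epsilon$.*

*Proof.* A certificate takes $O(\log T+\log|\mathcal L|+m\log m)$ bits. Multiplying by the number of cells and the bound of Lemma 4.2 gives the size.

Let $S^\circ$ maximize $F_L^\circ$ among sets of $K$ groups. The samples counted by $F_L^\circ(S^\circ)$ are of three kinds.

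(1) The sample is not open. Then $Z(\omega,L)$ meets $S^\circ$.

(2) It is open and $|Z(\omega,L)|\le k_0$. By Lemmas 4.2 and 4.3, one cut splits all but a $\gamma$ fraction of these sets. Let $C^*$ be this cut or its complement, whichever has fewer groups outside $S^\circ$. Then $C^*$ meets every split set, and $|S^\circ\cup C^*|\le\lfloor(m+K)/2\rfloor$.

(3) It is open and $|Z(\omega,L)|>k_0$. If there is no such sample, put $R=\emptyset$. Otherwise $m>k_0$, so $\lfloor\gamma m\rfloor\ge\gamma m/2$. A random set of $\lfloor\gamma m\rfloor$ groups misses each such $Z(\omega,L)$ with probability at most $(1-\gamma/2)^{k_0}\le\gamma$. Fix a set $R$ of that size which misses at most a $\gamma$ fraction of them.

The set $\Gamma=S^\circ\cup C^*\cup R$ satisfies

$$F_L(\Gamma)\ge(1-\gamma)F_L^\circ(S^\circ),\qquad K\le|\Gamma|\le(1+2\gamma)\lfloor(m+K)/2\rfloor.$$

A random $K$-subset of $\Gamma$ has expected $F_L$-value at least $KF_L(\Gamma)/|\Gamma|$. With $\alpha=K/\lfloor(m+K)/2\rfloor$, the output $S$ therefore has

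$$F_L^\circ(S)\ge F_L(S)\ge(1-3\gamma)\,\alpha\,F_L^\circ(S^\circ).$$

By (2) and the rounding bound, $nF_L^\circ$ is within $3\eta n$ of the influence at the promoted location. So the influence of $S$ there is at least $(1-\epsilon/2)\alpha\,\mathrm{OPT}-6\eta n$. Finally, $\alpha\ge1/m$ and $\mathrm{OPT}\ge qn/m$ give $6\eta n\le(\epsilon/2)\alpha\,\mathrm{OPT}$. ∎

A randomized scheme can also hit an uncertified group by chance.

**Theorem 4.5.** *Let $\lambda=K/m\le1/3$. The same summary supports a randomized scheme with ratio $(1-\epsilon)\,3\lambda(1-\lambda)/(1+3\lambda)$.*

*Proof.* Let $F^*=\max_{|S|=K}F_L(S)$, and let $\theta$ be the fraction of samples with $|Z(\omega,L)|\ge2$. The online stage knows both. Let $\theta'$ be the fraction of open samples.

Apply Lemma 4.2 to the tuple $(\omega,\dots,\omega)$. It shows that an open sample has $|Z(\omega,L)|\ge2$, and hence $|A^\circ(\omega,L)|\ge3$. Thus $\theta'\le\theta$. Also $F_L^\circ(S^\circ)\le F^*+\theta'$.

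(1) If $F^*\ge3\lambda\theta$, return the maximizer of $F_L$. Its value satisfies $F^*\ge\frac{3\lambda}{1+3\lambda}(F^*+\theta')$.

(2) Otherwise return a uniformly random set of $K$ groups. For $j=2,3$, it meets a given set of at least $j$ groups with probability at least $1-(1-\lambda)^j\ge j\lambda(1-\lambda)$. Its expected $F_L^\circ$-value is therefore at least

$$\lambda(1-\lambda)(2\theta+\theta')\ \ge\ \frac{3\lambda(1-\lambda)}{1+3\lambda}(3\lambda\theta+\theta')\ \ge\ \frac{3\lambda(1-\lambda)}{1+3\lambda}F_L^\circ(S^\circ).$$

The first inequality is equivalent to $(2-3\lambda)(\theta-\theta')\ge0$.

Since $3\lambda(1-\lambda)/(1+3\lambda)\ge\lambda\ge1/m$, the passage from $F_L^\circ$ to the true influence is the same as in Theorem 4.4. ∎

## 5 LIMITS OF GROUP-LEVEL LOCATION PROMOTION

We construct the hard networks in Section 5.1, compute their influence in Section 5.2, and bound the summary size in Section 5.3.

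In this section $p\in(0,1]$ is fixed, $m\le n^{1/200}$, and $n\to\infty$. All estimates are uniform in the remaining choices. We take $H=\tau_g=\kappa=1$ and $D=2$, so $P_g(L)=1/(1+\|L-l_g\|_2)$ and $q_g=pP_g$. Friendships are undirected. Each gives two directed edges, with the weights of [1, Definition 5.2]:

$$w_{uv}=\frac{|\mathrm{adj}(u)\cap\mathrm{adj}(v)|}{|\mathrm{adj}(v)|}.\tag{3}$$

We need the following form of the classical amplification lemma [9, 10]. We include a proof to make the bound uniform in the threshold.

**Lemma 5.1.** *Let $0\le u<v\le1$ with $v-u\ge\xi>0$. There is a read-once formula with binary AND and OR gates and $O(\xi^{-4.2}\log^2n)$ leaves, with the following property. Suppose the leaves are independently true with probability $z$. Then the formula is true with probability at most $n^{-2}$ if $z\le u$, and at least $1-n^{-2}$ if $z\ge v$.*

*Proof.* By monotonicity it suffices to track the acceptance probabilities at $z=u$ and $z=v$. We again call them $u,v$, and write $\mu$ for their midpoint. The AND of two copies multiplies the gap by $2\mu$, and the OR multiplies it by $2-2\mu$. Always take the larger factor, which is at least 1.

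While the gap is at most $1/5$, two steps multiply it by at least $1.4$. To see this, assume by symmetry that $\mu\ge1/2$. If $\mu\ge0.7$, the first step suffices. Otherwise the next midpoint is at most $\mu^2+0.01$, and the two factors have product at least $4\mu(0.99-\mu^2)\ge1.4$. Since $\ln4/\ln1.4<4.2$, we reach gap $1/5$ with $O(\xi^{-4.2})$ leaves.

Now $v\ge1/5$ and $u\le0.8v$. Take the OR of $\lceil3v^{-20}\rceil$ ANDs of 20 copies each. This costs a constant factor, and leaves errors of at most $4\cdot0.8^{20}<1/8$ and $e^{-3}<1/8$.

Finally, the OR of two ANDs of two copies turns an error bound $\zeta$ into $4\zeta^2$. Repeating this $\log_2\log_2n+O(1)$ times completes the construction. ∎

### 5.1 Graph Structure

Set $t=\lceil\ln^2n\rceil$ and $J=\lceil n^{0.18}\rceil$. Let $L_j=(j/(tJ),0)$ for $0\le j\le J+1$. The promoted locations will be $L_1,\dots,L_J$.

**Groups.** There are $b\ge1$ *pairs* $(x_i,y_i)$, and the other $m-2b$ groups are *unpaired*. Among the unpaired groups, $r$ are called *sources*. The core of $x_i$ is $(-1-i/m,0)$ and the core of $y_i$ is $(1+i/m,0)$. The unpaired groups have distinct cores on the unit circle.

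At every $L_j$, all moving probabilities are at least $1/3$, and those of unpaired groups are $1/2+o(1)$. When $j$ increases by one, $P_{x_i}(L_j)$ falls and $P_{y_i}(L_j)$ rises, each by at least $1/(9tJ)$.

**Junctions, wires and contacts.** A *junction* is a clique of users from one group, of size $t^2$ unless stated otherwise. A *wire* between two junctions consists of all friendships between them. A *contact of group $g$*, from a junction $Q$ to a junction $Q'$ not wired to $Q$, is a new member of $g$. Its friends are $t$ members of $Q$ and all members of $Q'$.

The contact *conducts* if one of its $t$ incoming edges from $Q$ is live. By (3), these edges have weight $w=(t-1)/(t^2+t)$. So contacts conduct independently, each with probability $\psi(P_g(L))$, where $\psi(P)=1-(1-wP)^t$. For $t\ge3$ and $P\in[0,1]$,

$$\psi'(P)=tw(1-wP)^{t-1}\ge\tfrac12(1-1/t)^{t-1}>\tfrac16.\tag{4}$$

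**Formulas.** To realize a formula, give each of its nodes an entry junction and an exit junction.

- At a leaf, put a contact from the entry to the exit. The leaf is true if the contact conducts.
- At an OR gate, wire the entry to both children's entries, and the exit to both children's exits.
- At an AND gate, wire the entry to the first child's entry, the first child's exit to the second child's entry, and the second child's exit to the exit.

**Detectors.** Fix $i\le b$ and $1\le j\le J$. By (4), Lemma 5.1 applies with $\xi=1/(54tJ)$. It gives a formula on contacts of $x_i$ that is true at $L_{j'}$ exactly when $j'\le j$. It also gives a formula on contacts of $y_i$ that is true exactly when $j'\ge j$. Each errs with probability at most $n^{-2}$. *Detector* $(i,j)$ realizes the AND of the two formulas, with all its junctions in $x_i$.

**Districts.** Let $W=\Theta(n/m)$ be an even integer, specified below. District $i$ contains a wired path of $J$ junctions of $x_i$. The $j$-th of them is also wired to the exit of detector $(i,j)$.

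Each end of this path is wired to a *ladder*, which is a wired path of junctions of sizes $2t^2,4t^2,\dots,M$ with $W^{0.4}\le M<2W^{0.4}$. The last junction of a ladder is its *hub*. Each hub has $W/2$ *followers*, whose friends are exactly the members of that hub. One ladder belongs to $x_i$ and its followers to $y_i$. For the other ladder the roles are exchanged.

**Keys.** For every $(i,j)$ and every source, create a *key* junction in that source. An instance is specified by a string $\mathbf s=(s_1,\dots,s_J)$ of sources. For every $(i,j)$, the key belonging to $s_j$ is wired to the entry of detector $(i,j)$. The other keys have no wires.

**Isolated users.** Fix $\nu\in\{0,1\}$, and give each unpaired group $1+\lfloor2\nu W/p\rfloor$ friendless members. Let $W$ be the largest even integer for which these users and the followers number at most $n-n^{0.95}$. In both applications below, this gives $W=\Theta(n/m)$. The junctions and contacts contain

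$$O\big(mJ(tJ)^{4.2}t^2\log^2n+m^2Jt^2+mW^{0.4}\big)\le n^{0.95}$$

users. Add friendless members of $x_1$ until there are exactly $n$ users. These last users, together with the junctions and contacts, number at most $2n^{0.95}=o(W)$.

The memberships and mobility models do not depend on $\mathbf s$.

### 5.2 Influence Computation

**Lemma 5.2.** *Let $S\subseteq\mathcal G$ contain $k$ unpaired groups. For every $\mathbf s$ and $1\le j\le J$,*

$$\sigma_{L_j}(S)=(1+o(1))\,\nu kW+W\cdot\big|\{i:S\cap\{x_i,y_i,s_j\}\ne\emptyset\}\big|+o(W).$$

*Proof.* Every junction has at most three wires and contacts in total. Wired junctions differ in size by a factor of at most two. So a member $v$ of a non-hub junction $Q$ has at most $7|Q|$ friends. Let $u$ be another member of $Q$, a member of a junction wired to $Q$, or a contact into $Q$. Then $u$ and $v$ have at least $|Q|-2$ common friends, so $w_{uv}\ge1/8$.

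A hub member has at most $W$ friends. Edges inside a hub, and edges from a hub to its followers, have weight at least $1/2$. The wire into a hub has $M^2/2$ edges in that direction, each of weight at least $M/(2W)$. Their total weight is at least $W^{0.2}/4$.

Recall that $P_g(L_j)\ge1/3$, $q_g(L_j)\ge p/3$ and $t^2\ge\ln^4n$. A union bound shows that all of the following hold with probability $1-O(1/n)$.

- Any two members of a junction are joined in both directions by live paths of length two inside it.
- Every wire has a live edge in each direction.
- Every contact has a live edge into its target junction.
- Every follower has a live edge from its hub.
- Every junction of a group in $S$ contains a seed.
- The formula of detector $(i,j')$ is true exactly when $j'=j$.

Assume these events. If a formula is true, induction gives a live path from its entry to its exit.

If a formula is false, there is a set of its users that contains the entry, avoids the exit, and has no live edge to the formula's other users. We construct it by induction. For a leaf, take the entry. For an OR gate, take the entry and the sets of both children. For an AND gate with a false first child, take the entry and that child's set. For any other AND gate, take the entry, the whole first child, and the second child's set.

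Hence influence can pass from a key to the path of district $i$ only through detector $(i,j)$. If $S$ avoids $\{x_i,y_i,s_j\}$, no follower of the district is influenced. Otherwise some junction on its path or ladders is influenced, and then so are all its $W$ followers.

The friendless members of the unpaired groups contribute $(1+o(1))\nu kW+O(m)$ in expectation. All remaining users, and the failure event, contribute $o(W)$. ∎

### 5.3 Size of the Summary

Following [1], the *closeness* of a group is the total weight of its internal edges divided by its size.

**Theorem 5.3.** *Fix $\epsilon>0$ and $p\in(0,1]$. For all sufficiently large $n$ and all $1\le K<m\le n^{1/200}$, every deterministic scheme with ratio*

$$(1+\epsilon)\,\frac{K}{\lfloor (m+K-1)/2\rfloor}$$

*uses more than $n^{1/6}$ bits. This holds even on instances with $H=\tau_g=\kappa=1$, $D=2$ and the weights (3), in which every group has $\Theta(n/m)$ members and closeness $o(1)$.*

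*Proof.* Take $\nu=1$, $r=K+1$ and $b=\lfloor(m-K-1)/2\rfloor$. The stated ratio is $(1+\epsilon)K/(K+b)$. If $b=0$ it exceeds 1 and there is nothing to prove, so let $b\ge1$.

By Lemma 5.2, any $K$ groups that omit $s_j$ have influence at most $(1+o(1))KW$ at $L_j$. Any $K$ sources that include $s_j$ have influence at least $(1-o(1))(K+b)W$. So the scheme's output at $L_j$ must contain $s_j$.

The summary determines the outputs at all $J$ locations. One summary therefore serves at most $K^J$ of the $(K+1)^J$ strings. It follows that

$$2^\beta\ge(1+1/K)^J\ge2^{J/K},\qquad\text{so}\qquad \beta\ge J/K\ge n^{0.175}>n^{1/6}.$$

Every group has $\Theta(W)$ members. Followers have no friends in their own group, and a ladder has $O(M^2)=O(W^{0.8})$ internal edges. The other junction members and the contacts have $O(t^2n^{0.95})$ incident edges in total. Thus each group has $o(W)$ internal edges, and its closeness is $o(1)$. ∎

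**Theorem 5.4.** *Fix $\epsilon>0$ and $p\in(0,1]$. For all sufficiently large $n$ and all $K\ge1$ with $3K\le m\le n^{1/200}$, every randomized scheme with ratio $(1+\epsilon)K/\lfloor m/3\rfloor$ uses more than $n^{1/6}$ bits. This holds even with $H=\tau_g=\kappa=1$, $D=2$ and the weights (3).*

*Proof.* Take $\nu=0$ and $r=b=\lfloor m/3\rfloor$. Lemma 5.2 gives $\mathrm{OPT}_{L_j}\ge(1-o(1))bW$. Suppose that $\beta\le n^{1/6}$. Choose $\mathbf s$ and $j$ uniformly and independently, and fix the scheme's random bits.

Let $\Sigma$ be the summary. The letters of $\mathbf s$ are independent, so their mutual informations with $\Sigma$ satisfy $\sum_jI(s_j;\Sigma)\le\beta$. Consider the total variation distance between the law of $(s_j,\Sigma)$ and the product of its marginals. By the inequalities of Pinsker and Jensen, its average over $j$ is at most

$$\sqrt{\beta/J}\le n^{-1/150}=o(1/m).$$

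The output $S$ is a function of $\Sigma$ and $j$. Let $k_S$ be the number of sources it contains. Then $\Pr[s_j\in S]\le\mathbb E[k_S]/b+o(1/m)$, and Lemma 5.2 gives

$$\mathbb E\,\sigma_{L_j}(S)\le W\,\mathbb E[K-k_S]+bW\Pr[s_j\in S]+o(W)\le(1+o(1))KW.$$

The same bound holds after averaging over the random bits. So for some $\mathbf s$ and $j$, the expected ratio is at most $(1+o(1))K/b$. ∎

## 6 NUMERICAL VALUES

The experiments of [1] use $m=100$ groups and $K\in\{5,10,25,50\}$. Table 1 evaluates our formulas at these values, without the factors $1\pm\epsilon$. The entries are worst-case ratios as $n\to\infty$, and do not predict performance on those datasets.

**Table 1: Thresholds for $m=100$**

| $K$ | 5 | 10 | 25 | 50 |
|---|---|---|---|---|
| Deterministic, achieved (Theorem 4.4) | 0.096 | 0.182 | 0.403 | 0.667 |
| Deterministic, limit (Theorem 5.3) | 0.096 | 0.185 | 0.403 | 0.676 |
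| Randomized, limit (Theorem 5.4) | 0.152 | 0.303 | 0.758 | not covered |

As $m$ grows with $\lambda=K/m$ fixed, both deterministic bounds tend to $2\lambda/(1+\lambda)$. This reaches $1-1/e$ at $\lambda=(e-1)/(e+1)\approx0.462$. Thus, for large $m$, a small deterministic summary can extend GLP's ratio to arbitrary networks only when about 46% or more of all groups are seeded. This does not contradict the analysis in [1], since our hard networks have strong ties between groups.

## 7 CONCLUSION

We have determined how well seed groups can be selected for arbitrary locations from a small summary, for disjoint groups and bounded mobility parameters. For deterministic schemes with $m=\mathrm{polylog}\,n$, the necessary size jumps from polylogarithmic to polynomial in $n$ at ratio about $2K/(m+K)$. The jump is exactly at $2K/(m+K-1)$ when $m+K$ is odd. For randomized schemes with $K=o(m)$, it is at $(3+o(1))K/m$.

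When $m+K$ is even, the denominators of our two deterministic bounds differ by one. The randomized threshold for $K=\Theta(m)$ also remains open. We have not optimized the exponents or the offline running time.
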